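# The Price of Fusion in h-Index Manipulation by Undoing Merges

Claude

*Autonomous unpublished manuscript*

**Abstract.** An author can manipulate her or his h-index by splitting merged articles. Van Bevern et al. showed that optimal splitting is NP-hard under the citation measure fusionCite, and suggested this measure as a defense in place of Google Scholar's unionCite. We determine how far this defense can go when the number of splits is unrestricted.

Suppose that splitting achieves h-index $h$ under unionCite. If merged articles have at most $s$ versions, for fixed $s\ge2$, then the best h-index achievable under fusionCite is $\frac{s}{2s-1}h-\Theta(\sqrt h)$ in the worst case, for each of the operations atomizing, extracting, and dividing. For arbitrary profiles, including those with citation cycles, the worst case for extracting and dividing is $(\frac13+o(1))h$. For atomizing it is exactly $\lceil h/3\rceil$, provided that versions of the same article do not cite each other. These bounds are unconditional. Under fusionCite, we also obtain a 3-approximation for atomizing and a randomized $(3+\varepsilon)$-approximation for extracting. Neither problem has a polynomial-time approximation scheme unless P = NP.

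*Keywords:* Google Scholar profiles, citation graph, article splitting, extremal bounds, majority colorings, approximation algorithms

## 1 Introduction

Consider an author whose profile groups the versions of each article into one merged article, and who undoes some of these merges to obtain a larger h-index. What this achieves depends on how citations are counted. The measure unionCite counts every citing version. The measure fusionCite counts a citing merged article only once and ignores citations within a merged article.

Our starting point is the work of van Bevern et al. [6]. They showed that atomizing and extracting are solvable in linear time for unionCite but NP-hard for fusionCite, and proposed fusionCite as an obstacle to manipulation. Their experiments treat fusionCite heuristically and leave undecided how its optimum compares with that of unionCite. Manipulation by merging is studied in [7, 10, 17], and Yang [19] recently considered the CD index. We are not aware of earlier worst-case comparisons of the two measures under splitting.

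Our main conclusion is that, for extracting and dividing, fusionCite costs the manipulator asymptotically at most a factor of three, and that this is tight. For extracting, the operation that Google Scholar offers, the manipulator can realize this guarantee efficiently.

**Models for splitting articles.** We use the model of [6]. A *profile* consists of a citation graph $D=(V,A)$, the set $W\subseteq V$ of the author's atomic articles, and a partition $\mathcal P$ of $W$. An arc $(u,v)$ means that $u$ cites $v$. The graph has no loops. The elements of a part $P\in\mathcal P$ are its *versions*, and an arc between two of them is an *internal citation*. Each part may be left unchanged or split as follows.

- **Atomizing (A):** into singletons.
- **Extracting (E):** into singletons and at most one further set.
- **Dividing (D):** arbitrarily.

We do not limit the number of splits, so the conservative and cautious variants of [6] are not covered.

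**The price of fusion.** For an operation $o\in\{\mathrm A,\mathrm E,\mathrm D\}$, let $U_o$ and $F_o$ be the largest h-index achievable under unionCite and fusionCite, respectively. Always $F_o\le U_o$. We ask how small $F_o$ can be when $U_o\ge h$. If parts have at most $s$ versions, then atomizing everything shows $F_o\ge h/s$. The difficulty in doing better is that keeping an article merged preserves its own citations but destroys citations of the articles it cites.

**Our results.** Table 1 summarizes the bounds. For fixed $s$, the asymptotic worst-case ratio $U_o/F_o$ is $2-1/s$. For example, it is $3/2$ when only pairs of versions are merged.

| Profiles | Atomizing | Extracting, Dividing |
|---|---|---|
| At most $s$ versions per part, $s\ge2$ fixed | $\frac{s}{2s-1}h-\Theta(\sqrt h)$ (Theorem 1) | $\frac{s}{2s-1}h-\Theta(\sqrt h)$ (Theorem 1) |
| No internal citations | $\lceil h/3\rceil$ (Theorem 2) | between $\lceil h/3\rceil$ and $(\frac12+o(1))h$ (Theorems 1 and 2) |
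| Arbitrary | $1$ (Theorem 2) | $(\frac13+o(1))h$ (Theorem 3) |

*Table 1: The minimum of $F_o$ over all profiles with $U_o\ge h$. The examples for Theorem 2 are acyclic; those for Theorems 1 and 3 contain cycles.*

The bounds show how far two results of [6] can be improved. First, their NP-hardness result for fusionCite can be strengthened to constant-factor inapproximability (Theorem 5), but not beyond the factor 3 (Theorem 4; the algorithm for extracting is randomized). Second, their fixed-parameter algorithm uses Turán's theorem to show that $2h^2-h$ suitable merged articles guarantee h-index $h$. We lower this number to $h^2$, which is optimal for even $h$ (Corollary 1).

Our proofs build on *majority colorings* of digraphs, studied by Kreutzer et al. [14] and recently in fractional form in [5]. Every weighted digraph has a $k$-coloring in which each vertex has at most a $2/k$ fraction of its out-weight in its own color. This is due to Ball (see Alon [3]); list versions appear in [4, 11, 13]. We adopt the potential function from the proofs in [11, 13] and the regular tournaments used there as extremal examples. The known coloring theorem does not suffice for extracting. The main new tool is Lemma 1, which finds a color class that nearly satisfies the $2/3$ bound and at the same time behaves like a random set with respect to a second matrix.

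## 2 Preliminaries

For $R\subseteq W$, let $N^{\rm in}(R)$ be the set of articles citing some article of $R$; we call them the *citers* of $R$. For a part $R$ of a partition $\mathcal R$ of $W$,

$$\operatorname{unionCite}(R)=|N^{\rm in}(R)|,$$

$$\operatorname{fusionCite}(R)=|N^{\rm in}(R)\setminus W|+|\{R'\in\mathcal R\setminus\{R\}: R'\cap N^{\rm in}(R)\neq\emptyset\}|.$$

The h-index of $\mathcal R$ is the largest $h$ such that at least $h$ parts have at least $h$ citations. Unless stated otherwise, citations are counted by fusionCite. We write $[n]=\{1,\dots,n\}$.

If $\mathcal R$ is achievable by an operation, then it remains so after atomizing some of its parts. For extracting and dividing, we may also replace a part by one of its subsets and singletons.

We use the following published results.

- **Rounding** [15, 18]. There is a constant $C$ such that, for every $M\in[0,1]^{n\times n}$ and $p\in[0,1]^n$, some $x\in\{0,1\}^n$ satisfies $\|M(x-p)\|_\infty\le C\sqrt n$.
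- **Bounded differences** [16]. Suppose that a function of independent random variables changes by at most $z_i$ when the $i$th variable changes. Then it exceeds its mean by $x$ with probability at most $\exp(-2x^2/\sum_i z_i^2)$, and likewise for falling short of its mean.
- **Steiner triple systems** [12]. If $n\equiv1\pmod 6$, then there is a family of triples in $[n]$ that covers each pair exactly once.

## 3 Merged articles with few versions

Throughout this section, $s\ge2$ is fixed, hidden constants may depend on $s$, and

$$\alpha:=\frac{s}{2s-1}\in\Bigl(\frac12,\frac23\Bigr].$$

**Theorem 1.** *For each operation $o$, the minimum of $F_o$ over all profiles with $U_o\ge h$ and at most $s$ versions per part is $\alpha h-\Theta(\sqrt h)$. The upper bound is witnessed by profiles without internal citations.*

We first give the manipulator's strategy and then the matching example.

**Proposition 1.** *If all parts have at most $s$ versions and $U_o\ge h$, then $F_o\ge\alpha h-O(\sqrt h)$.*

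*Proof.* Take an achievable partition with parts $R_1,\dots,R_h$ that each have at least $h$ citers. Choose a set $S_i$ of exactly $h$ citers of $R_i$. Let $\ell_{ii}=0$ and $\ell_{ij}=\max\{|S_i\cap R_j|-1,0\}$ for $j\ne i$. Since $|R_j|\le s$, we have $\ell_{ij}\le(1-1/s)|S_i\cap R_j|$, and hence $\sum_j\ell_{ij}\le(1-1/s)h$.

If we keep the parts $R_i$ with $i\in I$ and atomize all others, then each kept part satisfies

$$\operatorname{fusionCite}(R_i)\ge h-s-\sum_{j\in I}\ell_{ij}.$$

Apply the rounding theorem with $p=(\alpha,\dots,\alpha)$ to the matrix $(\ell_{ij}/s)$, extended by an all-ones row and a zero column. We obtain $I$ with $|I|\ge\alpha h-O(\sqrt h)$ and $\sum_{j\in I}\ell_{ij}\le\alpha(1-1/s)h+O(\sqrt h)$ for all $i$. The claim follows from $1-\alpha(1-1/s)=\alpha$. ∎

For atomizing, the constant $\alpha$ is already optimal on acyclic graphs. Let $h=sd$ with $s\mid d$, and take $s$ linearly ordered groups of $d$ merged articles with $s$ versions each. All versions of a merged article cite one common version of each later article in its group. Distribute these citations, and add citers outside $W$, so that every version has exactly $d$ citers and every merged article has exactly $h$.

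An h-index $h'>d$ must come from unsplit articles, and some group contains at least $h'/s$ of them. The last of these has at most $h-(s-1)(h'/s-1)$ citations. Thus $h'\le\alpha(h+s-1)$.

To handle dividing and to obtain the second-order term, we use a random construction. It orients the triples of a Steiner triple system at random, a device also used by Adler, Alon, and Ross [1].

**Proposition 2.** *There is $\gamma>0$ such that, for every sufficiently large multiple $h$ of $6s$, some profile with $s$ versions per part and no internal citations has $U_{\rm A}\ge h$ and $F_{\rm D}<\alpha h-\gamma\sqrt h$.*

*Proof.* Let $d=h/s$ and $\delta=1/(4s^2)$. Note that $\alpha-\delta\ge\frac12+\delta$. The profile consists of one *tournament block* of $2d+1$ merged articles and $s-2$ *clique blocks* of $d+1$ merged articles each. We write $n$ for the size of the block under consideration. Fix a Steiner triple system on each block.

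- In a clique block, every ordered pair $(Q,P)$ of distinct merged articles is a *link*.
- In the tournament block, each triple independently receives one of its two cyclic orientations, uniformly at random. The oriented pairs are the links.
- For each link $(Q,P)$, independently choose a uniformly random version $v\in P$ and let all $s$ versions of $Q$ cite $v$. We write $Q\to v$.

Every merged article has $d$ incoming links and thus $h$ citers. There are at least $h$ merged articles, so $U_{\rm A}\ge h$. We show that, for suitable constants $K$ and $\varepsilon>0$, the following properties hold with probability $1-o(1)$.

**(a)** For each block and each assignment of numbers $m_Q\in[s]$ to its merged articles, with average $\bar m$, fewer than $K$ versions $v$ in the block satisfy $\sum_{Q\to v}m_Q>\frac ds(\bar m+\delta)$.

**(b)** In the tournament block, every set $J$ of merged articles with $(\alpha-\delta)n\le|J|\le\frac34n$ has a member with at least $(|J|-1)/2+\varepsilon\sqrt n$ incoming links from $J$.

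*Property (a).* Fix the numbers $m_Q$ and a set $X$ of $K$ versions. For $v\in P$ and $Q\neq P$, we have $Q\to v$ with probability $d/(s(n-1))$. Hence, for large $d$, the sum $Y=\sum_{v\in X}\sum_{Q\to v}m_Q$ has mean at most $K\frac ds(\bar m+\delta/2)$.

The triples contribute independently to $Y$. At most $Kd$ of them can contribute, each at most $6s$. So $Y>K\frac ds(\bar m+\delta)$ has probability at most $\exp(-Kd\delta^2/(72s^4))$. There are at most $s^{3d}(3sd)^K$ choices of the numbers and of $X$. A union bound proves (a) for a sufficiently large constant $K$.

*Property (b).* Fix $J$, let $j=|J|$, and let $t_r$ be the number of triples with exactly $r$ members in $J$. Counting pairs gives $2t_1+2t_2=j(n-j)$ and $t_1\le(n-j)^2/2$. Therefore

$$t_2\ge(n-j)(2j-n)/2\ge\delta n^2/4.$$

Call a pair in $J$ *free* if its triple is not contained in $J$. The $t_2$ free pairs are oriented independently.

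For $P\in J$, let $z_P$ be its indegree minus its outdegree within $J$. Only free pairs contribute to $z_P$. If $J$ violates (b), then $z_P<2\varepsilon\sqrt n$ for all $P\in J$. Since $\sum_Pz_P=0$, this gives $\sum_P|z_P|\le4\varepsilon n^{3/2}$. So at most $\delta n/16$ members have $|z_P|>64\varepsilon\sqrt n/\delta$.

Order $J$, and call $P$ *rich* if it forms free pairs with at least $\delta n/8$ later members. By the bound on $t_2$, at least $\delta n/8$ members are rich. A violation thus yields a set $Z$ of at least $\delta n/16$ rich members with $|z_P|\le64\varepsilon\sqrt n/\delta$.

Fix $Z$, and expose the free pairs in the order of their earlier member. When a rich member $P$ is reached, $z_P$ is a known number plus a sum of at least $\delta n/8$ fresh random signs. A sum of $r$ signs takes any given value with probability at most $r^{-1/2}$. Hence, for large $n$, the bound on $|z_P|$ has conditional probability at most $\rho:=400\varepsilon\delta^{-3/2}$. Choose $\varepsilon$ so that $\rho^{\delta/16}\le1/5$. A union bound over $J$ and $Z$ shows that (b) fails with probability at most $(4/5)^n$.

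*Bounding the h-index.* Fix a profile satisfying (a) and (b), and any refinement of its partition. Let $\gamma=\varepsilon/((s+1)\sqrt s)$ and $g=\alpha h-\gamma\sqrt h$. Call a part *good* if it has at least $g$ citations. We show that fewer than $g$ parts are good.

Different versions of a merged article have disjoint sets of citers, and $g>h/2$ for large $h$. So each merged article contains at most one good part.

Consider one block, and let $m_Q$ be the number of parts into which $Q$ is split. A part $R$ has exactly $\sum_{v\in R}\sum_{Q\to v}m_Q$ citations. Let $J$ be the set of merged articles containing a good part that avoids the exceptional versions of (a). The block has at most $|J|+K$ good parts. We claim that

$$|J|\le\begin{cases}\alpha d+\gamma\sqrt h+1&\text{in a clique block,}\\ 2\alpha d+2\gamma\sqrt h+1-2\varepsilon\sqrt n&\text{in the tournament block.}\end{cases}\tag{1}$$

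For large $d$, this is clear if $|J|<(\alpha-\delta)n$. Otherwise, let $c$ be the smallest size of a good part in a member of $J$. Each $Q\in J$ has $m_Q\le s-c+1$. Therefore

$$\bar m+\delta\le s-(\alpha-\delta)(c-1)+\delta\le\alpha(2s-c)+\delta s.$$

Applying (a) to the part of size $c$ gives

$$g\le\frac{ch}{s^2}\bigl(\alpha(2s-c)+\delta s\bigr)\le\alpha h\Bigl(1-\frac{(s-c)^2}{s^2}\Bigr)+\delta h.$$

For $c<s$, the right-hand side is at most $\alpha h-h/(4s^2)<g$. Hence $c=s$, that is, all members of $J$ are unsplit.

A member with $x$ incoming links from $J$ now has at most $h-(s-1)x$ citations. Thus

$$x\le\frac{h-g}{s-1}\le\alpha d+\gamma\sqrt h.$$

In a clique block, $x=|J|-1$, which proves (1). In the tournament block, some member has $x\ge(|J|-1)/2$. Since $\alpha\le2/3$, this gives $|J|\le\frac34n$ for large $d$, and then (b) proves (1).

Summing over the blocks and using $(s+1)\gamma\sqrt h=\varepsilon\sqrt d$, the number of good parts is at most

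$$\alpha h+s\gamma\sqrt h-2\varepsilon\sqrt{2d+1}+O(1)\le g-\varepsilon\sqrt d+O(1)<g.\qquad∎$$

Theorem 1 follows by rounding $h$ up to a multiple of $6s$, because $U_o\ge U_{\rm A}$ and $F_o\le F_{\rm D}$.

## 4 Merged articles with many versions

A large merged article can supply most of the citers of another one. We control this by colorings.

**A potential for majority colorings.** Call a nonnegative $n\times n$ matrix $(w_{ij})$ *admissible* if its diagonal is zero and its row sums are at most one. The proofs in [11, 13] weight the indices by a Perron eigenvector. We need weights of bounded size, so we damp them as in PageRank [8]. For $0<\delta\le\frac12$, let $\lambda$ solve

$$\lambda_i=1+(1-\delta)\sum_j\lambda_jw_{ji}.$$

The Neumann series shows that the solution is unique and that $\lambda_i\ge1$. Summing the equations gives $\sum_i\lambda_i\le n/\delta$. The symmetric weights $y_{ij}:=\lambda_iw_{ij}+\lambda_jw_{ji}$ satisfy

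$$\sum_jy_{ij}\le\lambda_i+\frac{\lambda_i}{1-\delta}\le(2+2\delta)\lambda_i\le3\lambda_i.\tag{2}$$

Let $\chi$ be a coloring of a set $B\subseteq[n]$ with $k\ge2$ colors. Let $y_i(c)$ be the sum of $y_{ij}$ over all $j\in B$ of color $c$. The *regret* of $i\in B$ is

$$r_i:=\bigl(y_i(\chi(i))-\min_cy_i(c)\bigr)/\lambda_i.$$

By (2),

$$\sum_{j\in B:\,\chi(j)=\chi(i)}w_{ij}\le\frac{y_i(\chi(i))}{\lambda_i}\le\frac2k+\delta+r_i.\tag{3}$$

Finally, let $\Phi$ be the sum of $y_{ij}$ over all monochromatic unordered pairs. Then $0\le\Phi\le n/\delta$, and recoloring $i$ with $c$ decreases $\Phi$ by $y_i(\chi(i))-y_i(c)$.

**Manipulation by atomizing.** The next two propositions describe the trade-off between the number of articles that stay merged and the citations they retain.

**Proposition 3.** *Let $R_1,\dots,R_n$ be parts of a partition of $W$, each with at least $h\ge1$ citers outside itself, and let $k\ge2$. In time polynomial in the input size and $k$, one can choose at least $n/k$ of these parts such that, after atomizing all other parts, each chosen part has at least $h-\max\{0,\lfloor2h/k\rfloor-1\}$ citations.*

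*Proof.* Choose a set $S_i$ of $h$ citers of $R_i$ outside $R_i$. The matrix $w_{ij}=|S_i\cap R_j|/h$ is admissible. Let $\delta=1/(3kh)$, and start with any $k$-coloring of $[n]$. While some index has regret above $\delta$, give it a color $c$ minimizing $y_i(c)$. Each step decreases $\Phi$ by more than $\delta$, so there are at most $n/\delta^2$ steps.

Choose a largest color class. For $i$ in this class, let $x_i$ be the number of elements of $S_i$ in chosen parts. By (3), $kx_i\le2h+2/3$, so $x_i\le\lfloor2h/k\rfloor$. The other $h-x_i$ elements of $S_i$ each contribute a citation. If $x_i>0$, then the chosen parts contribute at least one more. ∎

**Proposition 4.** *Let $d$ divide $h$ and let $t\ge1$. There is an acyclic profile without internal citations that has $(2d+1)t$ merged articles with $h$ citers each, and in which, after any atomizing, at most $t$ parts have more than $h-h/d+1$ citations.*

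*Proof.* Arrange the merged articles into $t$ regular tournaments of order $2d+1$. Each merged article consists of $h$ sources and $h$ sinks. For each tournament arc $(Q,P)$, let $h/d$ sources of $Q$ cite $h/d$ sinks of $P$ along a matching, so that every sink is cited exactly once overall.

Singletons have at most one citation. If two articles of one tournament stay merged, then one of them has at most $h-h/d+1$ citations. ∎

**Theorem 2.** *Every profile without internal citations satisfies $F_o\ge\lceil U_o/3\rceil$ for each operation $o$. For every $h\ge1$, some acyclic profile without internal citations has $U_{\rm A}\ge h$ and $F_{\rm A}=\lceil h/3\rceil$. If internal citations are allowed, then some acyclic profile has $U_{\rm A}\ge h$ and $F_{\rm A}=1$.*

*Proof.* For the first claim, apply Proposition 3 with $n=h=U_o$ and $k=3$ to an optimal partition for unionCite, and use $h-\lfloor2h/3\rfloor=\lceil h/3\rceil$. For the second, apply Proposition 4 with $d=1$ and $t=\lceil h/3\rceil$.

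For the third, take $h$ merged articles, each of which is a directed path with $h$ arcs. Each has $h$ citers. Under fusionCite, an unsplit path has no citation and a singleton has at most one. ∎

We also obtain the optimal form of the Turán argument in [6, proof of Theorem 6].

**Corollary 1.** *If $h^2$ parts of $\mathcal P$ each have at least $h$ citers outside themselves, then $F_{\rm A}\ge h$. For even $h$, this fails with $h^2-1$ in place of $h^2$.*

*Proof.* Apply Proposition 3 with $k=h+1$, noting that $\lceil h^2/(h+1)\rceil=h$. Then apply Proposition 4 with $d=h/2$ and $t=h-1$. ∎

**Manipulation by extracting and dividing.** Extracting can recover internal citations, so the last example of Theorem 2 is no longer an obstacle.

**Theorem 3.** *For $o\in\{\mathrm E,\mathrm D\}$, the minimum of $F_o$ over all profiles with $U_o\ge h$ lies between $(\frac13-o(1))h$ and $\lceil h/3\rceil$. Moreover, for fixed $\varepsilon>0$ and sufficiently large $h$, an achievable partition with h-index at least $h$ under unionCite can be turned, in randomized polynomial time, into one with h-index at least $(\frac13-\varepsilon)h$ under fusionCite.*

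The plan is to keep about a third of the parts and to extract a random third of the versions of each. For concentration, a few versions of each part, called hubs, will never be extracted. A citation from a hub of a kept part is then lost. Losing two thirds of these citations would be too much, so we need a color class that also looks random.

**Lemma 1.** *For all $\varepsilon\in(0,1)$ and $M\ge1$, there is $n_0$ with the following property. Let $n\ge n_0$, let $(w_{ij})$ be an admissible $n\times n$ matrix, and let $(b_{ij})\in[0,M]^{n\times n}$. Then a randomized polynomial-time algorithm finds, with probability at least $1/2$, a set $I\subseteq[n]$ with $|I|\ge(1-\varepsilon)n/3$ such that every $i\in I$ satisfies*

$$\sum_{j\in I}w_{ij}\le\frac23+\varepsilon\qquad\text{and}\qquad\sum_{j\in I}b_{ij}\le\frac13\sum_{j}b_{ij}+\varepsilon n.$$

*Proof.* We run a sampled local search long enough to make most regrets small, and stop before many colors become dependent. Let

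$$\delta=1/\lceil8/\varepsilon\rceil,\qquad L=25\delta^{-6},\qquad T=n\delta^{-3},\qquad B=\{i:\lambda_i\le\delta^{-2}\}.$$

At most $\delta n$ indices lie outside $B$. Each $i\in B$ independently draws a uniformly random ranking of three colors and starts with its top color.

In one *step*, choose $i\in[n]$ uniformly, and do nothing if $i\notin B$. Otherwise draw $L$ independent samples. Each equals $j\in B$ with probability $y_{ij}/(3\lambda_i)$ and is blank with the remaining probability; this is possible by (2). Give $i$ a color that is least frequent among the sampled indices, breaking ties by the ranking of $i$. We stop after a number of steps chosen uniformly from $\{0,\dots,T-1\}$.

*Most regrets are small.* In a step at $i$, the fraction of samples of color $c$ has mean $y_i(c)/(3\lambda_i)$ and expected absolute error at most $1/(2\sqrt L)$. The mean for the chosen color $c^*$ exceeds the smallest mean by at most the sum of the three absolute errors. Hence

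$$\mathbb E\bigl[y_i(c^*)-\min_cy_i(c)\bigr]\le\frac{9\lambda_i}{2\sqrt L}\le\delta^3\lambda_i.$$

Given the past, one step therefore decreases $\Phi$ in expectation by at least

$$\frac1n\sum_{i\in B}\lambda_i(r_i-\delta^3)\ge\frac1n\sum_{i\in B}r_i-\delta^2.$$

Over $T$ steps, $\Phi$ can decrease by at most $n/\delta=\delta^2T$. Thus $\mathbb E\sum_{i\in B}r_i\le2\delta^2n$ at the stopping time. The expected number of indices with regret above $\delta$ is at most $2\delta n$.

*Most pairs of colors are independent.* The *schedule* consists of the stopping time, the chosen indices, and the samples. It is independent of the rankings. For $x\in B$, start with $\Gamma_x=\{x\}$, and add $i$ to $\Gamma_x$ whenever a step at $i$ samples a member of $\Gamma_x$. These sets depend only on the schedule.

Given the schedule, induction over the steps shows that $\chi(j)$ depends only on the rankings of those $x$ with $j\in\Gamma_x$. So $\chi(j)$ and $\chi(j')$ are conditionally independent unless some $\Gamma_x$ contains both $j$ and $j'$. Each $\chi(j)$ is conditionally uniform, since permuting the colors in all rankings permutes the resulting coloring.

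By (2) and $\lambda_i\ge1$, one step enlarges $\Gamma_x$ with probability at most

$$\frac Ln\sum_{j\in\Gamma_x}\sum_{i\in B}\frac{y_{ij}}{3\lambda_i}\le\frac Ln\sum_{j\in\Gamma_x}\lambda_j\le\frac{L|\Gamma_x|}{\delta^2n}.$$

In that case $|\Gamma_x|^2$ grows by at most $3|\Gamma_x|$. Consequently,

$$\mathbb E|\Gamma_x|^2\le\Bigl(1+\frac{3L}{\delta^2n}\Bigr)^T\le K:=\exp(3L\delta^{-5}).$$

For an index $i$ and a color $c$, let $Z_{ic}$ be the sum of $b_{ij}$ over all $j\in B$ of color $c$. Given any schedule, its mean is $\frac13\sum_{j\in B}b_{ij}$ and its variance is at most $M^2\sum_x|\Gamma_x|^2$. Thus $\operatorname{Var}Z_{ic}\le M^2Kn$. Let $n_0=\lceil3M^2K/\delta^3\rceil$. By Chebyshev's inequality, $Z_{ic}$ exceeds its mean by more than $\delta n$ with probability at most $\delta/3$.

*Choosing $I$.* Discard each index $i$ that lies outside $B$, has regret above $\delta$, or has some $Z_{ic}$ exceeding its mean by more than $\delta n$. In expectation we discard at most $4\delta n$ indices. So, with probability at least $1/2$, we discard at most $8\delta n\le\varepsilon n$. Let $I$ be a largest color class among the remaining indices. The first inequality follows from (3), and the second from the bound on $Z_{ic}$. ∎

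*Proof of Theorem 3.* For the upper bound, take $h$ merged articles, each consisting of $\lceil h/3\rceil$ disjoint directed triangles. Each has at least $h$ citers. Any set of versions is entered by at most one arc from each triangle. So no part of any refinement has more than $\lceil h/3\rceil$ citations.

For the lower bound, fix $\varepsilon\in(0,1/9)$, let $\eta=\varepsilon^3$ and $M=4/\eta$, and let $h$ be large. We achieve h-index $(\frac13-3\varepsilon)h$, which suffices. Let $R_1,\dots,R_h$ be parts of the given partition with at least $h$ citers each. Choose a set $A_i$ of $h$ arcs with heads in $R_i$ and pairwise distinct tails.

*Hubs and clusters.* Let $G_i$ be the graph on $R_i$ formed by the arcs of $A_i$ with tail in $R_i$. It has outdegree at most one, so each weakly connected component contains at most one cycle. The *weight* of a vertex of $G_i$ is the number of arcs of $A_i$ incident with it. The total weight is at most $2h$. Call a vertex set *heavy* if its weight exceeds $\eta h$.

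There are fewer than $2/\eta$ heavy components. Delete one vertex from the cycle of each, if it has one. All heavy components are now trees; root them. While a heavy component remains, delete a deepest vertex in it whose subtree is heavy. These subtrees are pairwise disjoint, so this happens fewer than $2/\eta$ times.

Call the at most $M$ deleted vertices *hubs* and the remaining components *clusters*. Each cluster has weight at most $\eta h$ and, for $h\ge1/\eta$, at most $\eta h$ vertices. Each cluster has a proper 3-coloring, since it has no loop and at most one cycle. Fix such a coloring, allowing empty classes.

*Choosing the parts.* For $j\ne i$, let $b_{ij}$ count the arcs of $A_i$ whose tail is a hub of $R_j$, and let $a_{ij}$ count those whose tail is another version of $R_j$. Set $a_{ii}=b_{ii}=0$, $a_i=\sum_ja_{ij}$, and $b_i=\sum_jb_{ij}$. Let $t_i$ count the arcs of $A_i$ with tail in $R_i$, and let $e_i$ count those with tail outside $R_1\cup\dots\cup R_h$. Then $t_i+e_i+a_i+b_i=h$. Since tails are distinct, $b_{ij}\le M$.

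Apply Lemma 1 with $n=h$ and $w_{ij}=a_{ij}/a_i$, taking a zero row if $a_i=0$. We obtain $I$ with $|I|\ge(1-\varepsilon)h/3$ such that, for all $i\in I$,

$$\sum_{j\in I}a_{ij}\le\tfrac23a_i+\varepsilon h,\qquad\sum_{j\in I}b_{ij}\le\tfrac13b_i+\varepsilon h.\tag{4}$$

*Extracting.* For each $i\in I$ and each cluster of $R_i$, independently choose one of its three color classes uniformly at random and extract all its versions. Let $C_i$ be what remains of $R_i$. Atomize all other parts.

For $i\in I$, an arc of $A_i$ *survives* if its head lies in $C_i$ and its tail lies in no $C_j$ with $j\in I$. Let $X_i$ be the number of surviving arcs. Their tails are distinct and are singletons or lie outside $W$. Hence $C_i$ has at least $X_i$ citations. The survival probabilities are as follows.

- If the tail is a non-hub of $R_i$, then the arc survives with probability $1/3$. Indeed, the head is a hub or lies in another class of the same cluster, so it stays whenever the tail is extracted.
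- If the tail lies in no $R_j$ with $j\in I$, then the arc survives with probability at least $2/3$.
- If the tail is a non-hub of $R_j$ with $j\in I\setminus\{i\}$, then the arc survives with probability at least $\frac23\cdot\frac13=\frac29$.

Together with (4), this gives

$$\begin{aligned}\mathbb EX_i&\ge\frac{t_i-M}3+\frac23(e_i+a_i+b_i)-\frac49\sum_{j\in I}a_{ij}-\frac23\sum_{j\in I}b_{ij}\\&\ge\frac13t_i+\frac23e_i+\frac{10}{27}a_i+\frac49b_i-\frac M3-\frac{10}9\varepsilon h\\&\ge\frac h3-2\varepsilon h.\end{aligned}$$

The choice for one cluster changes $X_i$ by at most the number $z$ of arcs of $A_i$ with an end in that cluster. We have $z\le\eta h$: use the weight bound for clusters of $R_i$, and the size bound and distinctness of tails for other clusters. The numbers $z$ sum to at most $2h$. By the bounded differences inequality,

$$\Pr\bigl[X_i<(\tfrac13-3\varepsilon)h\bigr]\le\exp(-\varepsilon^2/\eta)=e^{-1/\varepsilon}\le\varepsilon.$$

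With probability at least $1/2$, at most $2\varepsilon h$ indices of $I$ fail this bound. Then at least $(\frac13-3\varepsilon)h$ parts have at least $(\frac13-3\varepsilon)h$ citations. The whole procedure succeeds with probability at least $1/4$, and success can be checked in polynomial time. ∎

## 5 Approximation

The bounds above limit how much computational protection fusionCite can give.

**Theorem 4.** *For arbitrary profiles, h-index at least $F_{\rm A}/3$ can be achieved by atomizing in deterministic polynomial time. For every fixed $\varepsilon>0$, h-index at least $(\frac13-\varepsilon)F_{\rm E}$ can be achieved by extracting in randomized polynomial time.*

*Proof.* We first consider atomizing, and try every value $h$ for $F_{\rm A}$. Atomize each part that contains a version with at least $h$ citers. Call a resulting part a *candidate* if it has at least $h$ citers outside itself.

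For the correct $h$, there are at least $h$ candidates. To see this, consider $P\in\mathcal P$. If $P$ has $r\ge1$ versions with at least $h$ citers, then it yields $r$ candidates and contributes at most $r$ parts with at least $h$ citations to any solution. Otherwise $P$ can contribute only itself, and only if it is a candidate. Now apply Proposition 3 with $k=3$.

For extracting, compute an optimal partition for unionCite in polynomial time by [6, Theorem 2]. If $U_{\rm E}$ is large enough for Theorem 3, then we are done because $U_{\rm E}\ge F_{\rm E}$.

Otherwise $f:=F_{\rm E}$ is bounded by a constant. In an optimal solution, choose $f$ parts with at least $f$ citations, and for each of them $f$ arcs witnessing distinct citations. Keep only the heads of these arcs in each chosen part, and atomize everything else. The arcs still witness distinct citations. So some optimal solution has at most $f$ non-singleton parts, each of size at most $f$, and exhaustive search finds it. ∎

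Some constant loss is unavoidable.

**Theorem 5.** *There is $\beta<1$ such that it is NP-hard to distinguish $F_{\rm A}\ge h$ from $F_{\rm D}\le\beta h$, even on acyclic profiles without internal citations. Hence none of $F_{\rm A}$, $F_{\rm E}$, and $F_{\rm D}$ admits a polynomial-time approximation scheme unless P = NP.*

*Proof.* We reduce from Independent Set in cubic graphs. For some $\gamma>0$, given a cubic graph $G$ and $h\le|V(G)|$, it is NP-hard to distinguish independence number at least $h$ from at most $(1-\gamma)h$ [2, 9]. We may assume $h\ge15$. Let $q=\lfloor h/3\rfloor$, and order the vertices of $G$.

- For each vertex $v$, create a part $P_v$ containing an article $p_v$.
- For each edge $uv$ with $u<v$, add $q$ *connectors* to $P_u$. Each cites $p_v$ and is cited by its own new article outside $W$.
- Add new articles outside $W$ citing $p_v$ until $P_v$ has exactly $h$ citers.

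Each edge supplies $q$ citers to both of its ends, so the last step is possible. The profile is acyclic and has no internal citations.

Suppose that $G$ has an independent set of size $h$. Keep its parts and atomize the rest. Every kept part has $h$ citations, so $F_{\rm A}\ge h$.

Conversely, consider any refinement, and call a part *good* if it has more than $h-(q-1)/2$ citations. This threshold exceeds $h/2$, and versions of $P_v$ have disjoint sets of citers. So each $P_v$ contains at most one good part.

Suppose that both ends of an edge $uv$, with $u<v$, have good parts. Let $x$ of the edge's connectors lie in the good part of $P_u$. The two parts have at most $h-(q-x)$ and $h-(x-1)$ citations, respectively. The sum of these numbers is $2h-(q-1)$, a contradiction. Thus the vertices with good parts form an independent set. For a no-instance,

$$F_{\rm D}\le\max\{(1-\gamma)h,\ h-(q-1)/2\}\le\max\{1-\gamma,\ 0.9\}\cdot h.\qquad∎$$

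## 6 Conclusion

With unrestricted splitting, switching from unionCite to fusionCite reduces the h-index achievable by extracting or dividing by an asymptotic factor of at most $3$. If merged articles have at most $s$ versions, for fixed $s$, the factor is at most $2-1/s$. Both constants are optimal. No measure whose citation counts lie between those of fusionCite and unionCite can do better, since our partitions retain at least as many citations under it.

Several questions remain. Our factor-3 example for extracting and dividing uses cycles of internal citations. Without internal citations, we only know that the worst-case ratio lies between $2$ and $3$. The same range applies to acyclic profiles: in the path example of Theorem 2, no set of versions of a path is entered by more than $\lceil h/2\rceil$ arcs. We have also not determined the optimal approximation ratios, which are left between Theorems 4 and 5 for atomizing and extracting.
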